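# The boundary dimension of sets with a nondegenerate signed distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed subset of Euclidean $\mathbb R^n$, $n\ge2$, with signed distance $\Delta_C$. Near a boundary point where Clarke's subdifferential of $\Delta_C$ omits $0$, the boundary is a Lipschitz hypersurface. We measure how much of this survives for the approximate subdifferential. Let $\Theta_n(\mu)$, $0<\mu\le1$, be the supremum of the local Hausdorff dimensions of boundaries at points where all approximate subgradients of $\Delta_C$ have norm at least $\mu$. We prove that $n-\Theta_n(\mu)$ is comparable to $\mu^{n-1}$ for $n\ge3$, but to $\sqrt\mu$ for $n=2$. We also prove that $\Theta_2(\mu)\le\log4/\log(2+2\mu)$, with equality up to an exponentially small error as $\mu\to1$.

## 1. Introduction

Rockafellar [13] proved that the set $C=\{f\le0\}$, with $f$ Lipschitz, is epi-Lipschitzian wherever Clarke's subdifferential of $f$ omits $0$. Cornet and Czarnecki [3] obtained the converse in $\mathbb R^n$, and one may always take for $f$ the signed distance
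$$\Delta_C(x)=d(x,C)-d(x,C^c).$$
See [4] for normed spaces.

Jourani [9] asked what happens with the smaller approximate subdifferential $\partial_A$. He observed that Rockafellar's conclusion fails for $|x|-|y|$, proved that $C$ is still compactly epi-Lipschitzian (CEL), and showed that the CEL property does not imply $0\notin\partial_A\Delta_C(\bar x)$. This leaves a wide gap. His counterexample is a union of two convex cones, whereas every closed subset of $\mathbb R^n$ is CEL. We consider two questions.

*Does a strong enough bound $d(0,\partial_A\Delta_C(\bar x))\ge\mu$, with $\mu<1$, restore Rockafellar's conclusion at least piecewise?*

*If not, how large can the boundary be?*

The hypothesis is essentially a local form of positive $\mu$-reach of the complement, a notion of Chazal, Cohen-Steiner and Lieutier [2]. It implies a condition of John type, and so the dimension bound $n-c\mu^{n-1}$ of Koskela and Rohde [10]; see also Jones and Makarov [8] for the plane. We know of no better earlier bound. Snowflake curves with well-behaved distance functions were studied by Vellis and Wu [14].

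We answer the first question negatively, and the second up to constant factors in the codimension. For $n\ge3$ we construct sets showing that the exponent $n-1$ cannot be improved, even for the signed distance. In the plane the bound $2-c\mu$ improves to $2-c\sqrt\mu$, and this order is sharp. The improvement is special to the signed distance and fails for general Lipschitz functions.

The planar upper bound uses the flow through obtuse Delaunay triangles, known in computational geometry [5], and an estimate suggested by branched transport at its critical exponent [1]. The examples adapt three classical figures: Lévy's curve, the Pythagoras tree and the H-tree.

## 2. Subdifferentials and preliminaries

Throughout, $\mathbb R^n$ is Euclidean, $n\ge2$, and balls $B(x,r)$ are open. We write $|S|$ for Lebesgue measure, $S^t$ for the closed $t$-neighbourhood of $S$, and $\Pi_S(x)$ for the set of points of $S$ nearest to $x$. The local dimension is
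$$\dim(S,\bar x)=\inf_{r>0}\dim_H(S\cap B(\bar x,r)).$$
If $S$ is bounded and $|S^t|=O(t^\theta)$ as $t\to0$, then $\dim_HS\le n-\theta$. A nonempty compact set $S$ has a point where its local dimension is $\dim_HS$.

For a Lipschitz function $f$, the set $\partial_Af(\bar x)$ consists of the limits of Dini subgradients at points tending to $\bar x$. It is upper semicontinuous in $\bar x$, and $\partial_A(f+g)\subset\partial_Af+\partial_Ag$ for Lipschitz $f,g$ (see [9]). We put
$$\kappa(f,\bar x)=d(0,\partial_Af(\bar x)).$$
The norm of a Dini subgradient at $x$ is at least the slope $\limsup_{y\to x}(f(x)-f(y))/|x-y|$. Hence $\kappa(f,\bar x)\ge\mu$ if the slope is at least $\mu$ near $\bar x$.

We use two further known results.

* If a compact set $\Gamma$ has reach at least $R$, its tangent cones are convex, its normal cones $N_\Gamma(z)$ are nontrivial at boundary points, and $\langle v,z'-z\rangle\le|v||z'-z|^2/(2R)$ for $z,z'\in\Gamma$ and $v\in N_\Gamma(z)$ [6].
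* Let two similarities of ratio $\lambda$ satisfy the open set condition, and forbid finitely many binary words. Suppose that for each $j$ at least $\tau^j$ words of length $j$ contain no forbidden word, where $\tau>1$. Then the set coded by the admissible infinite words has Hausdorff dimension at least $\log\tau/\log(1/\lambda)$ [11].

## 3. Nondegeneracy and inscribed balls

**Lemma 3.1.** *Let $C$ be closed, $\bar x\in\operatorname{bd}C$, $K=\overline{C^c}$ and $\kappa(\Delta_C,\bar x)>\nu>0$. Near $\bar x$ we have $\operatorname{bd}C=\operatorname{bd}K$ and*
$$d(x,\operatorname{co}\Pi_K(x))>\nu\,d(x,K)\qquad(x\notin K).\tag{1}$$

**Proof.** All Dini subgradients of $\Delta_C$ near $\bar x$ have norm greater than $\nu$. Always $\operatorname{bd}K\subset\operatorname{bd}C$, and a point of $\operatorname{bd}C\setminus\operatorname{bd}K$ is a local minimizer of $\Delta_C$. This gives the first assertion.

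If $x\notin K$ and $p\in\Pi_K(x)$, then $\Delta_C\ge-|\cdot-p|$, with equality at $x$. So $(p-x)/d(x,K)$ belongs to the Dini subdifferential at $x$. That set is convex, which gives (1). □

A ball $B(x,r)\subset\Omega$ *grows at rate $\mu$* in $\Omega$ if $B(x',r+\mu|x'-x|)\subset\Omega$ for points $x'\ne x$ arbitrarily close to $x$. A ball properly contained in another ball of $\Omega$ grows at rate $1$.

**Lemma 3.2.** *Let $\Omega$ be open, $C=\overline\Omega$ and $\operatorname{int}C=\Omega$. If all balls in $\Omega$ but one grow at rate $\mu\in(0,1]$, then $\kappa(\Delta_C,\cdot)\ge\mu$ on $\operatorname{bd}C$.*

**Proof.** The slope of $\Delta_C$ is $1$ outside $C$. It is at least $\mu$ in $\Omega$, except possibly at one point.

Let $x\in\operatorname{bd}C$, let $s$ be small, and take $0<\nu<\mu$ and $x_0\in\Omega\cap B(x,s)$. A maximizer $z$ of $d(\cdot,\Omega^c)-\nu|\cdot-x_0|$ on $\overline B(x,s)$ lies in $\Omega$, and growth forces $|z-x|=s$. Also $\Delta_C(z)\le-\nu|z-x_0|$. Letting $x_0\to x$ and $\nu\to\mu$ shows that the slope at $x$ is at least $\mu$. □

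## 4. Main results

For $0<\mu\le1$ put $s(\mu)=\log4/\log(2+2\mu)$.

**Theorem 4.1.** *Let $f$ be $1$-Lipschitz on $\mathbb R^n$, $C=\{f\le0\}$, $\bar x\in\operatorname{bd}C$ and $\kappa(f,\bar x)\ge\mu>0$.*

*(i) We have $\dim(\operatorname{bd}C,\bar x)\le n-c_n\mu^{n-1}$, where $c_n>0$ depends only on $n$.*

*(ii) If $n=2$ and $f=\Delta_C$, then*
$$\dim(\operatorname{bd}C,\bar x)\le\min\{2-\sqrt\mu/250,\ s(\mu)\}.$$

Part (i) is not new. It is a local form of the estimate in [10], and we include a short proof for completeness.

**Theorem 4.2.** *In each of the following cases there is a compact set $C\subset\mathbb R^n$ with $\kappa(\Delta_C,\cdot)\ge\mu$ on $\operatorname{bd}C$ and with $\dim_H\operatorname{bd}C$ at least*

*(i) $s(\mu)-\exp\big(-1/(8\sqrt{1-\mu})\big)$, if $n=2$ and $\mu<1$ is close enough to $1$;*

*(ii) $2-M_2\sqrt\mu$, if $n=2$ and $0<\mu\le1$;*

*(iii) $n-M_n\mu^{n-1}$, if $n\ge3$ and $0<\mu\le1$.*

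*The constants $M_n$ depend only on $n$.*

Let $\Theta_n(\mu)$ be the supremum of $\dim(\operatorname{bd}C,\bar x)$ over closed sets $C\subset\mathbb R^n$ and points $\bar x\in\operatorname{bd}C$ with $\kappa(\Delta_C,\bar x)\ge\mu$. The two theorems give the following.

**Corollary 4.1.** *On $(0,1]$ we have $2-\Theta_2(\mu)\asymp\sqrt\mu$, and $n-\Theta_n(\mu)\asymp\mu^{n-1}$ for each $n\ge3$. As $\mu\to1$,*
$$\Theta_2(\mu)=1+\frac{1-\mu}{2\log2}+O((1-\mu)^2).$$

**Corollary 4.2.** *For every $\mu<1$ there is a compact planar set $C$ with $\kappa(\Delta_C,\cdot)\ge\mu$ on its boundary which is not a countable union of closed epi-Lipschitzian sets.*

**Proof.** If a closed set is such a union, its boundary is covered by countably many Lipschitz curves. Theorem 4.2(i), with a parameter close enough to $1$, gives a boundary of dimension greater than $1$. □

## 5. Proof of Theorem 4.1

Fix $0<\nu<\mu$. It suffices to prove the bounds with any number smaller than $\mu$ in place of $\mu$.

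**Proof of (i).** Here $c,M$ denote positive constants depending only on $n$. Put $d(z)=d(z,C^c)$. Let $U$ be a ball about $\bar x$ on which $\kappa(f,\cdot)>\nu$, and set
$$g(x)=\int_{\{z\in U:\ 0<|x-z|\le4d(z)/\nu\}}\frac{dz}{d(z)^{n-1}|x-z|}.$$
As a function of $x$, the kernel is radially decreasing about $z$ and has integral at most $M\nu^{1-n}$. So $\int g\varphi\le M\nu^{1-n}\int_U\varphi^*$ for $\varphi\ge0$, where $\varphi^*$ is the Hardy–Littlewood maximal function. The maximal theorem and duality give $\|g\|_p\le Mp\,\nu^{1-n}|U|^{1/p}$ for $p\ge2$. Hence $\exp(c\nu^{n-1}g)$ is integrable on $U$.

Let $x_0\in\operatorname{bd}C$ be near $\bar x$, let $|x-x_0|\le r$, and let $2r\le s\le s_0$, with $s_0$ small and fixed. By the sum rule, a minimizer $z$ of $f+\nu|\cdot-x_0|$ on $\overline B(x,s)$ lies on the sphere. Therefore $\nu s/2\le-f(z)\le d(z)\le2s$. The part of the sphere within $d(z)/2$ of $z$ contributes at least $c/s$ to the spherical integral of the kernel. Thus $g(x)\ge c\log(s_0/2r)$.

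By Chebyshev's inequality, the $r$-neighbourhood of the boundary near $\bar x$ has measure $O(r^{c\nu^{n-1}})$. □

**Proof of (ii).** After translating and dilating, $\bar x=0$ and the conclusions of Lemma 3.1 hold on $\overline B(0,20/\nu)$. Put $F=\operatorname{bd}K\cap\overline B(0,1)$ and fix $0<h<1/2$. We estimate $|F^h|$. The letter $A$ denotes constants independent of $h$ and of the choices made in Step 1.

*Step 1: a forest of obtuse triangles.* By compactness there is $r_0\in(0,h)$ such that every point of $F$ is within $h$ of a point $y$ with $d(y,K)\ge r_0$.

Let $P$ consist of a finite $h$-dense subset of $K\cap\overline B(0,20/\nu)$ containing $0$, together with the vertices of a triangle containing $B(0,40/\nu)$. If the subset is dense enough, then
$$d(x,\operatorname{co}\Pi_P(x))\ge\nu\,d(x,P)\quad\text{whenever }|x|\le10/\nu,\ d(x,P)\ge r_0.\tag{2}$$
Otherwise a limit of counterexamples would contradict (1), since limits of nearest points are nearest points.

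Take a Delaunay triangulation of $P$, that is, one whose open circumdiscs miss $P$. Let $c_T$ and $R_T$ be the circumcentre and circumradius of a triangle $T$. For a number $r_1\in[1,2]$ chosen below, let
$$\mathcal T=\{T:\ r_0\le R_T\le r_1,\ |c_T|\le3+R_T/\nu\}.$$
All sums over triangles are taken within $\mathcal T$.

Let $T\in\mathcal T$ have sides $L\ge L_1\ge L_2$. Call the longest side its base, and put $m=L_1L_2/2$. By (2), $d(c_T,T)\ge\nu R_T$. So the angle opposite the base is $\pi-\alpha_T$ with $\cos\alpha_T\ge\nu$, and
$$L^2=L_1^2+L_2^2+4m\cos\alpha_T,\qquad|T|=m\sin\alpha_T,\qquad L\ge L_i+\nu L_{3-i}.\tag{3}$$

Let $T'$ be the triangle across the base. The point $c_T$ lies on the $T'$ side of the base. The Voronoi edge $[c_T,c_{T'}]$, possibly a single point, runs away from the base, and $d(\cdot,P)$ increases along it at rate at least $\nu$. Hence $T'\in\mathcal T$ if $R_{T'}\le r_1$. We then call $T'$ the parent of $T$. Otherwise we call $T$ a root.

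The base of $T$ is not the base of its parent, because $c_{T'}$ and $T'$ lie on the same side of it. Thus $L$ increases strictly from child to parent. So $\mathcal T$ is a forest, with at most one child on each shorter side of a triangle.

By (3), $4\nu|T|\le L^2-L_1^2-L_2^2$. Summing over a subtree gives
$$\text{the area of }T\text{ and all its descendants is at most }L^2/(4\nu).\tag{4}$$
The bound $O(L/\nu)$ on the diameter would give only $O(L^2/\nu^2)$. This gain produces the square root.

*Step 2: the roots.* For a Delaunay edge $[p,q]$, let $\sigma$ be the part of its Voronoi edge in $B(0,10/\nu)$. The nondegenerate triangles $\operatorname{co}(\{p\}\cup\sigma)$ have disjoint interiors, lie in $\overline B(0,20/\nu)$, and have area $|p-q|\operatorname{length}(\sigma)/4$.

If $[p,q]$ is the base of a root, the $1$-Lipschitz function $d(\cdot,P)$ takes the value $r_1$ on $\sigma$. The set of such $r_1$ has measure at most $\operatorname{length}(\sigma)$. By averaging, we can choose $r_1\in[1,2]$ so that
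$$\sum_{\rm roots}L\le A.\tag{5}$$

Let $E$ be the set of $p\in P\cap B(0,10/\nu)$ for which some disc $B(p+n_p,1)$, with $|n_p|=1$, misses $P$. It contains the endpoints of the bases of all roots. For $p,q\in E$ we have $\langle q-p,n_p\rangle\le|q-p|^2/2$. Hence
$$\langle(p+an_p)-(q+bn_q),\,p-q\rangle\ge|p-q|^2/2\qquad(0\le a,b\le1/2).$$
The segments $[p,p+n_p/2]$ and $[q,q+n_q/2]$ are therefore at least $|p-q|/2$ apart. Comparing areas, a $t$-separated subset of $E$ has at most $A/t$ points when $t\le1$. So $|E^t|\le A(t+t^2)$ for all $t>0$.

*Step 3: the large triangles.* Fix $r>0$. In each tree whose root has $L>r$, start from the base of the root, traversed twice. Going down through the triangles with $L>r$, replace one copy of each base by the two other sides. This gives a closed polygon through all vertices of these triangles. Each replacement adds length at most $L_2\le4m/L$.

Let $N_r$ be the union of $E$ and these polygons. Each polygon meets $E$. If its length is $\ell$, its $t$-neighbourhood is therefore covered by $E^{2t}$ and at most $\ell/t$ closed discs of radius $2t$. By Step 2,
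$$|N_r^t|\le16\pi t\sum_{L>r}\frac mL+A(t+t^2).\tag{6}$$

*Step 4: the small triangles.* Let $T$ have $L\le r$. Join the midpoints of the bases of $T$ and of its successive ancestors with $L\le r$, and let $\ell(T)$ be the length of this path. The last base has its endpoints in $N_r$, and an obtuse triangle lies in the closed disc having its base as diameter. A step entering a triangle through its side $L_i$ has length $L_{3-i}/2$. With (3), this gives
$$T\subset N_r^{\,r+\ell(T)},\qquad\ell(T)\le r/(2\nu).\tag{7}$$
By (4), the triangles whose paths use that step have total area at most $L_i^2/(4\nu)$. Consequently
$$\sum_{L\le r}|T|\,\ell(T)\le\sum_{L\le r}\frac{L_1^2L_2+L_2^2L_1}{8\nu}\le\frac1{2\nu}\sum_{L\le r}mL.$$

Put $t=2r/\sqrt\nu$. The triangles with $\ell(T)\le t/2$ lie in $N_r^t$, and the last inequality bounds the area of the others. Using (6), and the bound $\sum|T|\le A$ when $r>1$, we obtain
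$$\sum_{L\le r}|T|\le\frac{101}{\sqrt\nu}\sum m\min\Big\{\frac rL,\frac Lr\Big\}+A\min\{r,1\}.\tag{8}$$

*Step 5: a weighted sum.* We claim that
$$S_\theta:=\sum mL^{-\theta}\le A\tag{9}$$
for $\theta=\sqrt\nu/250$, and also for $\theta=2-s(\nu_0)$ with any fixed $\nu_0\in(0,\nu)$. Since $L\le4$, telescoping and (5) give in both cases
$$\sum\big(L^{2-\theta}-L_1^{2-\theta}-L_2^{2-\theta}\big)\le A.\tag{10}$$

Let first $\theta=\sqrt\nu/250$. Integrating (8) against $\theta r^{-\theta-1}dr$ over $(0,\infty)$ gives
$$\sum|T|L^{-\theta}\le\frac{202\,\theta}{\sqrt\nu\,(1-\theta^2)}S_\theta+A\le0.81\,S_\theta+A.$$
For a triangle scaled to $L=1$, the arithmetic–geometric mean inequality gives $L_i^{2-\theta}-L_i^2\le\theta L_i(1-L_i)\le2\theta m$. Also $m\cos\alpha_T\ge m-|T|$. By (3) and homogeneity,
$$L^{2-\theta}-L_1^{2-\theta}-L_2^{2-\theta}\ge4\big((1-\theta)m-|T|\big)L^{-\theta}.$$
Now (10) yields $(1-\theta)S_\theta\le0.81\,S_\theta+A$. As $S_\theta$ is a finite sum, (9) follows.

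Next let $s=s(\nu_0)$ and $q=2/s\in(1,2)$, so that $2^q-2=2\nu_0$. We use the elementary inequality (see [7])
$$(a+b)^q\le a^q+b^q+(2^q-2)(ab)^{q/2}\qquad(a,b>0).$$
It holds because $(2\cosh t)^q-2\cosh qt$ decreases for $t\ge0$. Indeed, $\sinh qt\ge(\sinh t)^{2-q}(\sinh2t)^{q-1}$ by log-concavity. Taking $a=L_1^s$ and $b=L_2^s$, we get
$$L_1^s+L_2^s\le\big(L^2-4(\nu-\nu_0)m\big)^{s/2}\le L^s-2s(\nu-\nu_0)mL^{s-2}.$$
Together with (10), this proves (9) in the second case.

*Step 6: conclusion.* Let $x\in F$. Choose $y$ with $|y-x|\le h$ and $d(y,K)\ge r_0$, and take $p\in\Pi_P(y)$. Then $|p-x|\le3h$ and $|p-y|\ge r_0$. The Voronoi cell of $p$ is bounded and contains $y$, so $p$ is a vertex of a Delaunay triangle $T$ with $R_T\ge r_0$.

If $R_T>r_1$, then $p\in E$. Otherwise $T\in\mathcal T$, and either $p\in N_h$ or (7) applies with $r=h$. Thus $F^h\subset N_h^{6h/\nu}$. By (6) and (9),
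$$|F^h|\le A\sum_{L>h}m\frac hL+Ah\le Ah^\theta .$$
Hence $\dim_HF\le2-\theta$ for both values of $\theta$. □

## 6. Proof of Theorem 4.2

We begin with three lemmas on building sets whose inscribed balls grow.

A *piece* is a set $V=\bigcup_{z\in\Gamma}B(z,\rho(z))$ of the following kind. The *spine* $\Gamma$ is compact, has empty interior, and has reach at least some $R>0$. The function $\rho$ is concave and $\frac12$-Lipschitz on $\mathbb R^n$, with $0<\rho\le R/10$ on $\Gamma$. The balls $B(z,\rho(z))$ are the *generating balls*. Thus $V=\{\phi_V>0\}$, where
$$\phi_V(x)=\max_{z\in\Gamma}(\rho(z)-|x-z|).$$

**Lemma 6.1.** *Every ball in a piece $V$ lies in a generating ball. Every $p\in\operatorname{bd}V$ lies on exactly one generating sphere, and $\phi_V$ is differentiable at $p$, with gradient the inner unit normal of that sphere.*

**Proof.** Let $x\in\overline V$ and let $z$ attain $\phi_V(x)$. There are a unit vector $u$ and a supergradient $\xi$ of $\rho$ at $z$ such that
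$$x=z+|x-z|u,\qquad u+\xi\in N_\Gamma(z).$$
For $x\ne z$ this is the first order optimality condition. For $x=z$ it holds because $N_\Gamma(z)$ contains a ray and $|\xi|<1$.

Put $p=z+\rho(z)u$. If $z+w\in\Gamma$, then $0<\rho(z+w)\le\rho(z)+\langle\xi,w\rangle$, so
$$|p-z-w|^2-\rho(z+w)^2\ge(1-|\xi|^2)|w|^2-2\rho(z)\langle u+\xi,w\rangle\ge|w|^2/2.$$
Hence $p\notin V$, and $d(x,V^c)\le\rho(z)-|x-z|$. This proves the first assertion. If $x\in\operatorname{bd}V$, then $p=x$ and the maximizer is unique. Danskin's theorem gives the rest. □

Two balls $D,D'$ *cross* if they meet and neither contains the other. Their spheres then meet in a *rim*, which spans a hyperplane $H$. Their *pencil* consists of the balls whose spheres contain the rim and whose centres lie on the segment joining the two centres.

**Lemma 6.2.** *Let $U,V$ be open, let the balls $D\subset U$ and $D'\subset V$ cross, and suppose that $U\cap V=D\cap D'$. Then the rim misses $U\cup V$, and each ball in $U\cup V$ lies in $U$, in $V$, or in a ball of the pencil.*

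**Proof.** Name the open sides of $H$ so that $\overline D\cap H^+\subset D'$ and $\overline{D'}\cap H^-\subset D$. By hypothesis, $\operatorname{bd}D\cap H^+$ misses $U$ and $\operatorname{bd}D'\cap H^-$ misses $V$. The same holds for their closures, which contain the rim. So $U\cup V$ is the disjoint union of $\Sigma=D\cap H$ and the open sets
$$U^-=U\setminus(D\cap\overline{H^+}),\qquad V^+=V\setminus(D'\cap\overline{H^-}).$$

A ball $B\subset U\cup V$ that misses $\Sigma$ lies in one of these two sets. Suppose that $B$ meets $\Sigma$. By connectedness, $B\cap H\subset\Sigma$, $B\cap H^-\subset U^-$ and $B\cap H^+\subset V^+$.

Parametrize the pencil as $D_t$, $0\le t\le1$, with $D_0=D'$ and $D_1=D$. Each set $B\setminus D_t$ is connected, because inversion at a rim point makes it convex. It also misses $H$. So the closed sets
$$J_\pm=\{t:B\cap H^\pm\subset D_t\}$$
cover $[0,1]$. If $1\in J_+$, then $B\subset U$. If $0\in J_-$, then $B\subset V$. Otherwise both sets are nonempty, so they share a point $t$, and $B\subset D_t$. □

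Let $\nu=\cos\alpha\in(0,1)$ and $0<\beta<\alpha<\pi/2$. The *bud* of $D=B(z,a)$ with unit direction $e$ and angle $\beta$ is the ball $D'=B(z',a')$ given by
$$a'=a\frac{\sin\beta}{\sin\alpha},\qquad z'=z+a\frac{\sin(\alpha-\beta)}{\sin\alpha}\,e.$$
The balls $D$ and $D'$ cross. Along the rim, their outer normals make angles $\beta$ and $\alpha$ with $e$. As the centre moves from $z'$ to $z$, the radius of the pencil ball increases at rate at least $\nu$.

**Lemma 6.3.** *Let $0<\mu\le\nu$, and let $V_0,V_1,\dots$ be pieces with bounded union and diameters tending to $0$. Suppose that all generating balls of $V_k$ but one, its top ball $D_k'$, grow at rate $\mu$ in $V_k$. For $k\ge1$, let $D_k'$ be a bud of a generating ball $D_k$ of an earlier piece $V_{k^-}$, its parent, and let each piece have at most two children.*

*Put $W_0=\overline{V_0}$ and $W_k=\overline{V_k}\setminus D_k$. Let $\Lambda$ be the set of cluster points of sequences $x_k\in W_k$. Assume that*

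*(a) $\overline{V_k}\cap\overline{V_{k^-}}=\overline{D_k}\cap\overline{D_k'}$ for $k\ge1$;*

*(b) distinct $W_j,W_k$ are disjoint unless they belong to a parent and its child;*

*(c) $\Lambda$ misses every $W_k$.*

*Then $C=\overline{\bigcup V_k}$ satisfies $\Lambda\subset\operatorname{bd}C$ and $\kappa(\Delta_C,\cdot)\ge\mu$ on $\operatorname{bd}C$.*

**Proof.** Put $\Omega=\bigcup V_k$ and
$$U_k=V_0\cup\dots\cup V_k=V_0\cup\bigcup_{1\le j\le k}(V_j\setminus D_j).$$
By (a) and (b), $U_{k-1}\cap V_k=D_k\cap D_k'$. Lemmas 6.1 and 6.2 show inductively that each ball in $U_k$ lies in a generating ball or a pencil ball.

The same holds for a ball in $\Omega$. Indeed, every smaller concentric ball lies in some $U_k$, and the generating and pencil balls with radius bounded below form a compact family. Therefore every ball in $\Omega$ other than $D_0'$ grows at rate $\mu$.

By (c), $\Lambda\subset\operatorname{bd}\Omega$. To apply Lemma 3.2, we must show that each $p\in\operatorname{bd}\Omega$ is a limit of points outside $C$.

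If $p\notin\Lambda$, a small neighbourhood of $p$ meets only those $W_k$ that contain $p$. By (b) there are at most two. If there are two, then $p$ is on their rim by (a), so the two normals at $p$ are not opposite. In either case Lemma 6.1 gives a direction in which the relevant functions $\phi_{V_k}$ all become negative, as required.

Finally, the rim of $D_k,D_k'$ misses $U_k$ and lies in $W_k\cap W_{k^-}$. By (b) and (c) it lies in $\operatorname{bd}\Omega\setminus\Lambda$. Every point of $\Lambda$ is a limit of such rim points. □

**Proof of Theorem 4.2(i).** Here $c,M$ are positive absolute constants. Let $\nu=\mu=\cos\alpha$ with $\alpha$ small, and put
$$\delta=e^{-1/(4\alpha)},\qquad\beta=(1-\delta)\alpha/2,\qquad\lambda=\sin\beta/\sin\alpha\le0.6.$$
Each piece is a single disc with an assigned direction. Its children are its two buds of angle $\beta$, with that direction rotated by $\pm\alpha/2$. Condition (a) is trivial, and the sets $W_k$, $k\ge1$, are closed lunes.

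To check (b) and (c), scale any one disc to $D=B(0,1)$, with upward direction. Let $N=\lfloor1/\alpha\rfloor$. For a descendant of generation at most $N$, the two arcs bounding its lune have normals within $1/2+\alpha$ of the vertical. They are therefore graphs over the same interval. The lower arc lies on the upper arc of the preceding lune, or on $\operatorname{bd}D$ in the first generation.

It follows that each point of the lune lies vertically above a point of the upper half of $\operatorname{bd}D$ at distance at least $\sin(\delta\alpha/2)$ from the vertical axis. The side is determined by the first generation ancestor $B(z',\lambda)$.

From the second generation on, the point also lies above a point $y$ of that ancestor's circle whose normal makes an angle $\varphi\le\alpha-\delta\alpha/2$ with the ancestor's direction. Since $|z'|\ge1/2$,
$$|y|^2-1=2|z'|\lambda(\cos\varphi-\cos\alpha)\ge c\delta\alpha^2.$$

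All later lunes lie within $M\lambda^N\le2M\delta^2$ of their ancestors of generation $N$. So, for small $\alpha$, all lunes of generation at least two keep a fixed positive distance from $\overline D$. Likewise the lunes in the two branches keep a fixed positive distance from the vertical axis, on opposite sides. This proves (b) and (c).

The set $\Lambda$ is the union of two disjoint copies of itself with ratio $\lambda$, so $\dim_H\Lambda=\log2/\log(1/\lambda)$. Since $\lambda\ge(1-\delta)(2+2\mu)^{-1/2}$, this is at least $s(\mu)-M\delta$. Finally, $\alpha\sim\sqrt{2(1-\mu)}$ gives the stated bound. □

**Proof of Theorem 4.2(ii) and (iii).** We may assume that $\mu$ is small, since a closed ball covers the other values when $M_n$ is large. Below, $c,M$ depend only on $n$. We first fix a large constant $A$ and then let $\varepsilon$ be small.

*Step 1: the tree.* Start from a box with sides $1,2^{-1/n},\dots,2^{-(n-1)/n}$. Bisect its longest side, and shrink each half about its centre by the factor $1-\eta$, where $0\le\eta\le1/10$. The two children are similar to the original box with ratio $\lambda=(1-\eta)2^{-1/n}$. Repeat in each child.

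For a box $Q$, let $o_Q$ be its centre and $J_Q$ the segment joining the centres of its children. Let $I_Q$ be the segment from the centre of its parent to $o_Q$, with direction $e_Q$. We give the first box a fictitious parent.

If $P$ has level $k$, then $J_P$ is at distance at least $c\lambda^k$ from $\operatorname{bd}P$. It also lies in the hyperplane bisecting the children of $P$.

Now let $I_Q,I_{Q'}$ have levels $j\ge k$ and no common endpoint, and let $P$ be the parent of $Q'$. By the two facts just stated, their distance is at least $c\lambda^k$ unless the parent of $Q$ lies in a grandchild of $P$. In that case it is at least $c(\eta\lambda^k+\lambda^j)$.

For $n=2$, take $\eta=A\varepsilon$ and keep all boxes.

For $n\ge3$, take $\eta=0$ and let $m$ be the largest integer with $\lambda^m\ge A\varepsilon$. Discard a box of level $j\ge m$, with all its descendants, if it is within $\lambda^j$ of $J_P$, where $P$ is its $m$-th ancestor. Note that here $I_Q\subset Q$.

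In both cases, segments of kept boxes without a common endpoint satisfy
$$d(I_Q,I_{Q'})\ge cA\varepsilon\lambda^k\qquad(j\ge k).\tag{11}$$

*Step 2: the limit set.* Let $\Lambda$ be the set of points lying in kept boxes of every level. For $n=2$,
$$\dim_H\Lambda=\log2/\log(1/\lambda)\ge2-MA\varepsilon.$$

For $n\ge3$, discarding amounts to forbidding at most $M\lambda^{-m}$ binary words of length $m$. Write their number as $p2^m$. Then $p\le M(A\varepsilon)^{n-1}$, and $mp\le1/4$ for small $\varepsilon$.

We use a standard counting argument (compare [12]). The number $N_j$ of admissible words of length $j$ satisfies
$$N_{j+1}\ge2N_j-p2^mN_{j+1-m},$$
where $N_0=1$ and $N_j=0$ for $j<0$. Since $p2^m(2-4p)^{1-m}\le4p$, induction gives $N_{j+1}\ge(2-4p)N_j$. By the result quoted from [11],
$$\dim_H\Lambda\ge n-M(A\varepsilon)^{n-1}.$$

*Step 3: reduction to the junctions.* To each kept box $Q$ of level $k$ we shall assign a piece with top radius $\varepsilon\lambda^k$, lying within $M\varepsilon\lambda^k$ of $I_Q$. The limit set in Lemma 6.3 is then $\Lambda$. For large $A$, inequality (11) gives (c), and also (b) except for siblings. So only (a) and the disjointness of siblings remain to be checked.

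We use a fact about the balls $B_t=B(z+te,a-\sigma t)$, where $|e|=1$ and $0<\sigma<1$. Subtracting the equations of the spheres gives
$$y\in\overline{B_t}\setminus B_0\quad\Longrightarrow\quad t\big(\langle y-z,e\rangle-\sigma a\big)\ge(1-\sigma^2)t^2/2.\tag{12}$$
Suppose that $\sigma=\nu$ and that $B_0=D'$ is a bud of $D$ with direction $e$. For $t\ge0$, (12) gives $\overline{B_t}\cap\overline D\subset\overline{D'}$ and $\overline{B_t}\setminus D\subset\overline{H^+}$. These balls also lie in the cone tangent to $D'$ along the rim. Hence
$$\overline{B_t}\cap\overline D\subset\overline{D'},\qquad\overline{B_t}\setminus D\subset(\overline D\cap H)+\mathbb R_+e\qquad(t\ge0).\tag{13}$$

*Step 4: the pieces for $n=2$.* Put $\nu=\varepsilon^2=\sqrt2\mu$. The spine for a box $Q$ of level $k$ will end at
$$z_Q=o_Q-40\varepsilon\lambda^ke_Q,$$
with last generating ball $D=B(z_Q,a)$.

For a child $Q'$, put $e=(e_Q+e_{Q'})/\sqrt2$. Go from $z_Q$ in direction $e$ until $I_{Q'}$ is reached, and then follow $I_{Q'}$ to $z_{Q'}$. Round the corner with an arc of radius $10\varepsilon\lambda^k$.

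The top ball of $Q'$ is the bud of $D$ with direction $e$ and radius $\varepsilon\lambda^{k+1}$. The spine of $Q'$ is the part of the path beyond the centre of this bud. For the first box we use the whole corresponding path. The spine has reach at least $10\varepsilon\lambda^k$. We take $\rho$ affine with gradient $-\nu e$. The spine turns by only $\pi/4$, so its generating balls grow towards the top at rate $\nu/\sqrt2=\mu$.

A spine of level $k$ has length at most $M\lambda^k$, so $a\ge\varepsilon\lambda^k(1-M\varepsilon)$. For large $A$ the required bud therefore exists, and its angle satisfies
$$\sin\beta\le\frac{1-A\varepsilon}{\sqrt2\,(1-M\varepsilon)}\le\sin(\pi/4-2\nu).$$

Use coordinates $(x,y)$ with origin $z_Q$ and axes $e_{Q'},e_Q$. By (12), the closed piece of $Q$ lies in $\overline D\cup\{y\le\nu a\}$.

The part of the closed piece of $Q'$ outside $D$ lies in $\{x>0,\ y>\nu a\}$. For balls centred on the diagonal segment this follows from (13), since both coordinates are at least $a\sin2\nu$ on the rim. The remaining centres have both coordinates at least $30\varepsilon\lambda^k$, so their closed balls lie in the same region and miss $\overline D$.

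With the first inclusion in (13), this proves (a). The sibling is the mirror image in $\{x=0\}$, so (b) holds as well. Lemma 6.3 and Step 2 prove (ii).

*Step 5: the pieces for $n\ge3$.* Put $\nu=\mu$ and $\varepsilon=A'\mu$, with $A'$ a large constant depending only on $n$. For $Q$ of level $k$ let $R=10\varepsilon\lambda^k$. In the plane containing $I_Q$ and $J_Q$, use coordinates $(x,y)$ with origin $o_Q$, with $x$ along $e_Q$ and $y$ along $J_Q$.

The spine is a letter T with rounded inner corners. It is the union of

* a stem $[x_0,0]\times\{0\}$;
* the arms $\{0\}\times[-2R,2R]$;
* the part of $[-R,0]\times[-R,R]$ outside the open discs of radius $R$ centred at $(-R,\pm R)$.

It has reach at least $R$, and it has empty interior because $n\ge3$. The point $(x_0,0)$ is the centre of the top ball. For the first box it is the initial point of $I_Q$.

Let $\rho=\varepsilon\lambda^k-\mu(x-x_0+|y|)$, independent of the other coordinates. From any point of the spine other than $(x_0,0)$ one can move within the spine with both $x$ and $|y|$ nonincreasing. So the generating balls other than the top ball grow at rate $\mu$.

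The balls at the ends of the arms have radius $a\ge(\varepsilon-M\mu)\lambda^k$, which exceeds $\varepsilon\lambda^{k+1}$ for large $A'$. Each therefore has a bud of radius $\varepsilon\lambda^{k+1}$ in the direction of its arm. We take this bud as the top ball of the corresponding child, if that child is kept.

Let $D$ be the ball at $(0,2R)$. By (12), the closed piece of $Q$ lies in $\overline D\cup\{y\le2R+\mu a\}$. By (13), the closed child piece meets $\overline D$ only within the closed bud, and its part outside $D$ lies in $\{y\ge2R+a\cos\beta\}$. Since $\cos\beta>\mu$, condition (a) holds. The set $W$ of the sibling lies in $\{y<0\}$, so (b) holds. Lemma 6.3 and Step 2 prove (iii). □

**Remark.** Theorem 4.1(ii) fails for general $1$-Lipschitz functions. Let $\Gamma$ be the closure of the planar tree of Step 1. Let $\rho(z)$ be $\varepsilon$ times the length of a descending path from $z$ to $\Lambda$, and put
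$$f(x)=\min_{z\in\Gamma}(|x-z|-\rho(z)).$$
Moving towards a minimizer, or up the tree, shows that the slope of $f$ is at least $\varepsilon$ away from the root. For large $A$, the gaps in Step 1 give $f=0$ on $\Lambda$ and $f>0$ at the corners of all boxes. Hence $\Lambda\subset\operatorname{bd}\{f\le0\}$, while $\kappa(f,\cdot)\ge\varepsilon$ on $\Lambda$ and $\dim_H\Lambda\ge2-MA\varepsilon$. The exponent in Theorem 4.1(i) is thus sharp in every dimension $n\ge2$.
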